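# Flat Minima Absorb Model Shift: A Sharp Bound on Adversarial Transferability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer-based attack builds an adversarial example on surrogate models and uses it against unseen targets. Zheng et al. bounded its target risk by the worst surrogate loss in a ball of radius $\rho$, a surrogate–target discrepancy, and a sampling error. Flatness does not reduce the discrepancy in their bound. We prove a bound in which it does: any displacement of the loss landscapes of size $\Delta<\rho$ is removed from the discrepancy, which can thereby drop from infinity to zero. We also determine the cost. For Euclidean flatness, the sampling error is governed by the effective radius $\sqrt{\rho^2-\Delta^2}$, and for max-norm flatness by $\rho-\Delta$. No finite number of surrogates suffices at $\Delta=\rho$. The bound holds for every bounded loss. For the objective of the original theorem, its complexity term is optimal up to an additive logarithm. When a flat adversarial example exists, minimizing that objective is minimax optimal among all attacks, including the leading constant.

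**Index Terms:** Adversarial transferability, flatness, model discrepancy, minimax lower bounds.

## I. Introduction

An adversarial example (AE) built on a few classifiers often fools others, especially when it lies in a flat region of the attack loss [2], [3]. The usual explanation is geometric. The target's loss landscape resembles a displaced copy of a surrogate's, and a flat minimum survives the displacement.

Zheng et al. [1] combined flatness and model shift in one transferability bound, but their bound does not contain this mechanism. It uses flatness only to pass from the sampled surrogates to their distribution. The shift is charged in full, and the charge can be infinite for linear classifiers whose thresholds differ by an arbitrarily small amount. *How much model shift can a flat minimum absorb, and how many surrogates does this require?*

We define a *residual discrepancy*, which measures the shift left after displacing the surrogate landscapes by at most $\Delta$. It bounds the target risk in terms of a displaced surrogate risk (cf. Theorem 1). We control that risk through a combinatorial parameter, the *isolation number* (cf. Theorems 2 and 3). The two steps give our main bound (cf. Theorem 4).

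**Contributions.** Relative to the main theorem of [1], we obtain the following.

- **A smaller discrepancy.** The residual discrepancy never exceeds the original one and is nonincreasing in $\Delta$. The best $\Delta$ is selected at no cost, and a smoothing assumption used in [1] is removed.
- **Matching lower bounds.** We determine the trade-off between absorbed shift and sample size, both for risk certificates and for arbitrary attacks (cf. Theorems 5 and 6).
- **A guarantee for model-specific perturbations.** The theorem of [1] uses one perturbation shared by all surrogates, whereas their algorithm DRAP uses one per model. We cover both. The shared version can pay a mutual information that the model-specific version avoids (cf. Proposition 2 and Example 1).

## II. Related Work

**Transferability bounds.** Qin et al. [2] proposed the displacement picture as a heuristic. Chen et al. [3] and Fan et al. [4] study flatness through derivatives of the loss. Yao et al. [5] give Rademacher bounds for ensembles, which become explicit under norm constraints on the networks. The closest result is [1, Thm. 4]. As there, we place no restriction on the models.

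**Sharpness bounds.** The sampling term in [1] follows Foret et al. [6], who assume that Gaussian noise does not lower the population risk. Zou et al. [7] tolerate small data shifts through algorithmic robustness and relate it to sharpness for particular networks. We need no relation between the losses at nearby points.

**Change of measure.** The discrepancy of [1] adapts that of Wang and Mao [8]. The optimal conversion of a divergence into a bound on a mean is known [9], and Liu, Fan and Gündüz [10] give a recent treatment through binary divergences. We use this conversion and do not claim it as new. Combining a divergence with a transport step is an idea from distributionally robust optimization [11], [12].

**Tolerant learning.** A gap between two radii also appears in tolerant robust learning [13], [14]. There the learner selects a classifier from a VC class and the data are perturbed. Here the selected point is perturbed, and the loss class may have infinite VC dimension.

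## III. Preliminaries

### A. Attack Setup

Place the benign image at the origin. The feasible AEs form the cube $\mathcal X=[-\gamma,\gamma]^d$, with $d\ge2$ and Euclidean radius $\Gamma=\gamma\sqrt d$.

A *problem* consists of a standard Borel model space $\mathcal W$, a measurable loss $\ell:\mathbb R^d\times\mathcal W\to[0,1]$ measuring attack failure, and surrogate and target distributions $P_S,P_T$. Write $R_S(x)=\mathbb E_{P_S}\ell(x,w)$, $R_T(x)=\mathbb E_{P_T}\ell(x,w)$, and $\mathcal X_r=\{x\in\mathcal X:R_S(x)\le r\}$, which we take to be nonempty.

The attacker holds i.i.d. models $w_1,\dots,w_K\sim P_S$. For a norm $\|\cdot\|$ and a radius $\rho>0$, the *shared* and *model-specific* flat risks are

$$
\hat S^{\rm sh}(x)=\sup_{\|\epsilon\|<\rho}\frac1K\sum_k\ell(x+\epsilon,w_k),\qquad
\hat S^{\rm ms}(x)=\frac1K\sum_k\sup_{\|\epsilon\|<\rho}\ell(x+\epsilon,w_k).
$$

The symbol $\bullet$ stands for either superscript. Closed balls only increase these quantities, so our upper bounds cover them as well.

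### B. $\phi$-Divergence

Let $\phi:[0,\infty)\to\mathbb R$ be convex and lower semicontinuous with $\phi(1)=0$. Put $D_\phi(Q\|P)=\mathbb E_P\phi(dQ/dP)$ if $Q\ll P$, and $\infty$ otherwise. The conjugate $\phi^*$ is convex and nondecreasing, and $\inf_v(\phi^*(v)-v)=0$. For bounded $g$, let

$$
\Lambda(g)=\inf_{\beta\in\mathbb R}\{\mathbb E_{P_S}\phi^*(g+\beta)-\beta\}.
$$

Then $\Lambda(g)\ge\mathbb E_{P_S}g$, with equality for constants. Let $\Lambda_q(t)$ be the value of $\Lambda(tg)$ when $g$ is Bernoulli with mean $q$, and define

$$
\Psi(q,D)=\min\Big\{1,\ \inf_{t>0}\frac{D+\Lambda_q(t)}t\Big\}.
$$

This function is nondecreasing in both arguments and is at least $q$. For $0<q<1$, it is the largest $p$ with $D_\phi(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le D$ [9], [10]. For $\chi^2$ it equals $\min\{1,q+\sqrt{Dq(1-q)}\}$.

We write $\mathrm{kl}$ for the binary KL divergence and $\mathrm{kl}^{-1}(a,c)=\max\{q\in[a,1]:\mathrm{kl}(a\|q)\le c\}$.

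### C. The Bound of Zheng et al.

The discrepancy of [1] is

$$
D_\phi^{\mathcal X_r}=\sup_{x\in\mathcal X_r,\ t\in\mathbb R}\{tR_T(x)-\Lambda(t\ell(x,\cdot))\}.
$$

Call $c_1>0$, $c_2\ge0$ *admissible* at $x$ if $\Lambda(c_1\ell(x,\cdot))\le c_1(1+c_2)R_S(x)$. For closed Euclidean balls, $x\in\mathcal X_r$ and admissible constants, [1, Thm. 4] asserts that with probability $1-\delta$,

$$
R_T(x)\le\hat S^{\rm sh}(x)+D_\phi^{\mathcal X_r}/c_1+c_2r+\varepsilon_{\rm PAC}(\gamma), \tag{1}
$$

$$
\varepsilon_{\rm PAC}(\gamma)^2=\frac{\frac d2\log\big(1+\frac{\gamma^2}{\rho^2}(1+\sqrt{(\log K)/d})^2\big)+\log\frac K\delta+L}{2(K-1)}.
$$

Here $L\ge2\log(2+3d)$ is an explicit term of order $\log(dK)$.

The proof assumes that Gaussian noise does not reduce $R_S(x)$, and it drops a term of order $K^{-1/2}$. It also bounds $\|x\|_2$ by $\gamma$ where only $\Gamma$ is available. This last step affects the statement.

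**Proposition 1.** *For fixed $\delta$ and large $d$, (1) is false on the cube, even when $P_T=P_S$ and $R_S$ is constant.*

We therefore compare with the repaired bound, which has $\varepsilon_{\rm PAC}(\Gamma)$.

## IV. A Flatness-Aware Guarantee on Adversarial Transferability

We bound the transferability gap and the surrogate risk separately, combine the bounds, and compare the result with (1). All proofs are in the Appendix.

### A. Residual-Discrepancy Bound on the Transferability Gap

Let $\mathcal U^{\rm ms}_\Delta$ be the set of measurable maps $u:\mathcal W\to\mathbb R^d$ with $\|u(w)\|\le\Delta$, and let $\mathcal U^{\rm sh}_\Delta$ be the constant ones. Write $\ell_{x,u}(w)=\ell(x+u(w),w)$.

**Definition 1 (Displaced risk and residual discrepancy).**

$$
\bar R^\bullet_\Delta(x)=\sup_{u\in\mathcal U^\bullet_\Delta}\mathbb E_{P_S}\ell_{x,u},\qquad
D^\bullet_\Delta=\sup_{x\in\mathcal X_r,\ t\ge0}\Big\{tR_T(x)-\sup_{u\in\mathcal U^\bullet_\Delta}\Lambda(t\ell_{x,u})\Big\}.
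$$

By definition, $D^\bullet_\Delta$ is nonincreasing in $\Delta$, and

$$
0\le D^{\rm ms}_\Delta\le D^{\rm sh}_\Delta\le D^{\rm sh}_0\le D_\phi^{\mathcal X_r}.
$$

**Proposition 2 (Displaced targets).** *Let $Q$ be a model distribution. Suppose that for each $x\in\mathcal X_r$ there is a random pair $(w,v)$ with $w\sim Q$, $\|v\|\le\Delta$ and $R_T(x)\le\mathbb E\,\ell(x+v,w)$. Then $D^{\rm ms}_\Delta\le D_\phi(Q\|P_S)$. The same bound holds for $D^{\rm sh}_\Delta$ if each $v$ is independent of $w$. For KL and arbitrary dependence,*

$$
D^{\rm sh}_\Delta\le\mathrm{KL}(Q\|P_S)+\sup_x I(w;v).
$$

For example, $D^{\rm sh}_\Delta=0$ if the targets are surrogates placed behind an unknown quantizer or denoiser that moves inputs by at most $\Delta$. Weight changes give model-specific displacements. Replacing a first layer $Wx+b$ of full row rank by $W'x+b'$ displaces the input by $W^+((W'-W)x+b'-b)$; compare [15].

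**Theorem 1 (Transferability gap bound).** *Every $x\in\mathcal X_r$ satisfies $R_T(x)\le\Psi(\bar R^\bullet_\Delta(x),D^\bullet_\Delta)$.*

### B. Bound on the Displaced Surrogate Risk

The main task is to control $\bar R^\bullet_\Delta$ from the sample, uniformly over $\mathcal X$.

**Definition 2 (Isolation number).** For $0\le\Delta<\rho$, let $\alpha(\rho,\Delta)$ be the largest number of pairs $(x_i,z_i)\in\mathcal X\times\mathbb R^d$ such that

$$
\|z_i-x_i\|\le\Delta\quad\text{for all }i,\qquad \|z_i-x_j\|\ge\rho\quad\text{for all }i\ne j.
$$

Thus each candidate $x_i$ can be displaced to a point that lies in no other candidate's flatness ball. Throughout, put

$$
\eta=\rho-\Delta,\qquad s=\sqrt{\rho^2-\Delta^2},\qquad N^{\rm sh}_\Delta=2\alpha(\rho,\Delta),\qquad N^{\rm ms}_\Delta=\alpha(\eta,0).
$$

The quantity $\alpha(\eta,0)$ is a packing number. The triangle inequality gives $\alpha(\rho,\Delta)\le\alpha(\eta,0)<\infty$.

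**Theorem 2 (Displaced risk bound).** *Let $0\le\Delta<\rho$ and $0\le a<q<1$. Outside an event of probability at most $N^\bullet_\Delta e^{-K\,\mathrm{kl}(a\|q)}$, every $x\in\mathcal X$ with $\hat S^\bullet(x)\le a$ satisfies $\bar R^\bullet_\Delta(x)\le q$.*

**Theorem 3 (Effective radius).** *For the Euclidean norm,*

$$
\Big(\frac{\Gamma}{6s}\Big)^{d-1}\le\alpha(\rho,\Delta)\le2(d+1)(d+2)\min\{b_1,b_2\}^d,
$$

*where*

$$
b_1=\max\Big\{1,\frac{\sqrt2(\Gamma+\Delta/2)}s\Big\},\qquad b_2=\frac{0.78\,\Gamma+\Delta}s+1.38.
$$

*For the max norm, $m^{d-1}/d\le\alpha(\rho,\Delta)\le m^d$, where $m=\lfloor2\gamma/\eta\rfloor+1$.*

For $\rho\le\Gamma$, the Euclidean complexity $\log\alpha$ is therefore $d\log(\Gamma/s)$ to leading order. Splitting the radius by the triangle inequality would leave only $\eta$ for generalization. At $\Delta=0.99\rho$ that is $0.01\rho$, whereas $s\approx0.14\rho$. For the max norm, splitting is optimal to leading order.

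### C. The Transferability Guarantee

**Theorem 4 (Flatness-aware transferability bound).** *Fix a problem, a norm, $\phi$, $r$, $\rho>0$, $\delta\in(0,1)$ and $\bullet\in\{\mathrm{sh},\mathrm{ms}\}$. With probability at least $1-\delta$, every $x\in\mathcal X_r$ satisfies*

$$
R_T(x)\le\inf_{0\le\Delta<\rho}\Psi\left(\mathrm{kl}^{-1}\Big(\frac{\lceil K\hat S^\bullet(x)\rceil}K,\ \frac1K\log\frac{KN^\bullet_\Delta}\delta\Big),\ D^\bullet_\Delta\right). \tag{2}
$$

Taking $r=1$ covers all of $\mathcal X$. For the 0–1 loss the rounding has no effect.

As an explicit case, take $\chi^2$, the Euclidean norm and $\rho\le\Gamma$. Since $\mathrm{kl}^{-1}(0,c)\le c$, an AE with $\hat S^{\rm sh}(x)=0$ satisfies, for every $\Delta<\rho$,

$$
R_T(x)\le c+\sqrt{c\,D^{\rm sh}_\Delta},\qquad
c=\frac1K\Big(d\log\frac{3\Gamma}{\sqrt{\rho^2-\Delta^2}}+\log\frac{4K(d+1)(d+2)}\delta\Big).
$$

The next theorem shows that the whole form of (2) is necessary.

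**Theorem 5 (Optimality of the bound).** *Fix $0\le\Delta<\rho$, $D\ge0$ and $r=1$, and suppose $\alpha(\rho,\Delta)\ge K+1$. Let $B$ be a function such that, on every problem with $D^\bullet_\Delta\le D$, the inequality $R_T(x)\le B(\hat S^\bullet(x))$ holds for all $x\in\mathcal X$ with probability at least $1/2$. Then for $j=0,\dots,K-1$,*

$$
B(j/K)\ge\Psi\left(\mathrm{kl}^{-1}\Big(\frac jK,\ \frac1K\log\frac{\alpha(\rho,\Delta)}{K+1}\Big),\ D\right).
$$

For shared flatness, the upper and lower complexities differ only by the additive term $\log(2K(K+1)/\delta)$, in every norm and for every $\phi$. For model-specific flatness in the max norm, which is the objective of DRAP, they differ by at most $\log(dmK(K+1)/\delta)$, against a main term of $d\log m$.

### D. Comparison with the Earlier Bound

The case $\Delta=0$ already recovers the repaired form of (1) without its smoothing assumption.

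**Corollary 1.** *For the Euclidean norm and $K\ge2$, with probability at least $1-\delta$, all $x\in\mathcal X_r$ and admissible $c_1,c_2$ satisfy*

$$
R_T(x)\le\hat S^{\rm sh}(x)+D^{\rm sh}_0/c_1+c_2r+\lambda\,\varepsilon_{\rm PAC}(\Gamma)+1/K.
$$

*Here $\lambda=1$ if $\rho\le\Gamma/6$ or $\rho\ge\Gamma$, and $\lambda=2/\sqrt3$ otherwise.*

For $\Delta>0$, the gain can be the difference between a vacuous bound and a vanishing one.

**Example 1 (Linear classifiers).** Use the Euclidean norm, with $0<\Delta<\rho$ and $0<b_0\le\gamma-\rho$. A model is a pair $(j,b)$ with loss $\mathbf 1\{x_j<b\}$. The index $j$ is uniform on $\{1,\dots,d\}$. Surrogates have $b=b_0$ and targets have $b=b_0+\Delta$. For KL and every $r\ge0$,

$$
D_\phi^{\mathcal X_r}=\infty,\qquad D^{\rm sh}_\Delta=\log d,\qquad D^{\rm ms}_\Delta=0.
$$

Hence (1) is vacuous at every AE for every $K$. At $x=\gamma\mathbf 1$ we have $\hat S^{\rm ms}(x)=0$, and (2) certifies a risk of at most $\log(KN^{\rm ms}_\Delta/\delta)/K$.

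The example also shows that the information term in Proposition 2 is attained. Since $\hat S^{\rm ms}\ge\hat S^{\rm sh}$, the model-specific objective is harder to make small. In return, it absorbs displacements that point in different directions for different models.

## V. From the Bound to an Optimal Attack

Theorem 5 concerns certificates. We now ask whether some other attack could succeed with fewer surrogates.

Consider the problems with $D^\bullet_\Delta\le D$ at $r=1$ that admit a *flat AE*. This is a point of $\mathcal X$ on whose open $\rho$-ball almost every surrogate has zero loss. Let $K^\bullet(\varepsilon)$ be the least $K\ge1$ for which some attack achieves $R_T\le\varepsilon$ with probability at least $2/3$ on all these problems. The attack may be randomized, may know $\ell$, and sees the sampled models in full.

**Theorem 6 (Minimax number of surrogates).** *Let $0\le\Delta<\rho$ and $0<\varepsilon\le1/2$. Suppose $q_*=\sup\{q:\Psi(q,D)\le\varepsilon\}$ is positive, and put $h=-\log(1-q_*)$. Then*

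$$
\frac{\log(n_0/2)}h\le K^\bullet(\varepsilon)\le1+\frac{\log(3N^\bullet_\Delta)}h,
$$

*where $n_0=(\Gamma/6s)^{d-1}$ for the Euclidean norm and $n_0=(\gamma/\eta)^{\lfloor d/2\rfloor}$ for the max norm. Any minimizer of $\hat S^\bullet$ attains the upper bound. At $\Delta=\rho$, $K^\bullet(\varepsilon)=\infty$ in both norms.*

For shared Euclidean flatness with $\rho\le\Gamma$, Theorem 3 now gives

$$
K^{\rm sh}(\varepsilon)=(1+o(1))\,\frac dh\,\log\frac{\gamma\sqrt d}{\sqrt{\rho^2-\Delta^2}}
$$

as $d$ and $\Gamma/s$ tend to infinity. The factor $1/h$ is of order $1/\varepsilon+D/\varepsilon^2$ for $\chi^2$, and of order $e^{D/\varepsilon}/\varepsilon$ for KL.

In the other three cases, the two sides of Theorem 6 are within a factor $2+o(1)$ in the corresponding limit. For model-specific Euclidean flatness this follows from $\Gamma/\eta\le2(\Gamma/s)^2$. We leave those leading constants open.

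## VI. Conclusion

A flat minimum of radius $\rho$ absorbs every landscape displacement of size $\Delta<\rho$, at a sampling cost governed by the isolation number. This gives a rigorous form to the geometric argument for flat attacks and a reason to use model-specific perturbations on diverse surrogates.

Two limitations remain. As in [1], the discrepancy depends on the unknown target. The bounds are also informative only when $K$ is at least of order $d$, for radii small relative to the budget. Our lower bounds show that removing the second limitation requires further assumptions on the models.

## Appendix: Proofs

### A. Technical Lemmas

We use five classical facts.

- **(F1)** The average of $K$ i.i.d. $[0,1]$-valued variables with mean $\mu>a$ is at most $a$ with probability at most $e^{-K\mathrm{kl}(a\|\mu)}$ [16].
- **(F2)** $\Pr[\mathrm{Bin}(K,q)=j]\ge e^{-K\mathrm{kl}(j/K\|q)}/(K+1)$, by the method of types.
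- **(F3)** If a graph has adjacency matrix $H$ and independence number at most $\alpha$, then $\nu^\top(I+H)\nu\ge1/\alpha$ for every probability vector $\nu$ [17].
- **(F4)** At most $k+1$ vectors in $\mathbb R^k$ have pairwise negative inner products. Hence an open Euclidean ball of radius $s/\sqrt2$ contains at most $k+1$ points at mutual distance at least $s$ [18].
- **(F5)** By Stirling's formula, the Euclidean unit ball has volume $V_k\le(2\pi e/k)^{k/2}$. For $k\ge2$, also $V_k\ge(2\pi e/k)^{k/2}/(2\sqrt k)$.

The first lemma is the fractional domination theorem of [19]. We include a short proof.

**Lemma 1.** *Let $A$ be a square 0–1 matrix with unit diagonal. Join $i\ne j$ when $A_{ij}+A_{ji}\ge1$, and suppose this graph has independence number at most $\alpha$. Then some probability vector $\pi$ satisfies $\sum_i\pi_iA_{ij}\ge1/(2\alpha)$ for all $j$.*

*Proof.* Entrywise, $A+A^\top\ge I+H$. The minimax theorem and (F3) give

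$$
\max_\pi\min_\nu\pi^\top A\nu=\min_\nu\max_\pi\pi^\top A\nu\ge\min_\nu\nu^\top A\nu\ge\frac1{2\alpha}.\qquad\blacksquare
$$

The lower bounds in Theorems 5 and 6 use one construction. Take $x_1,\dots,x_n\in\mathcal X$ and a Borel map $G:\mathbb R^d\to\mathbb R^d$ with $\|G(x)-x\|\le\Delta$. Put $C(z)=\{i:\|z-x_i\|<\rho\}$. On $\mathcal W=\{S,T\}\times\{0,1\}^n$, with $\min\emptyset=1$, define

$$
\ell(z,(S,\xi))=\min_{i\in C(z)}\xi_i,\qquad
\ell(x,(T,\xi))=\mathbf 1\{|C(G(x))|\le1\}\cdot\ell(G(x),(S,\xi)).
$$

Under $P_S$ the tag is $S$ and the bits are independent with means $q_i$. Under $P_T$ the tag is $T$ and the bits are independent with means $p_i$.

**Lemma 2.** *If $p_i\le\Psi(q_i,D)$ for all $i$, then $D^{\rm ms}_\Delta\le D^{\rm sh}_\Delta\le D$.*

*Proof.* Fix $x$ and $t\ge0$. Use the constant displacement $G(x)-x$, and let $g=\ell(G(x),\cdot)$. There are three cases.

- If $C(G(x))$ is empty, then $g=1$ under $P_S$, so $tR_T(x)=t=\Lambda(tg)$.
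- If $|C(G(x))|\ge2$, then $tR_T(x)=0\le\Lambda(tg)$.
- If $C(G(x))=\{i\}$, then $tR_T(x)-\Lambda(tg)=tp_i-\Lambda_{q_i}(t)\le D$. ∎

**Lemma 3.** *For the Euclidean and max norms, one can choose $n\ge n_0$ points and a map $G$ such that $|C(G(x))|\le1$ for every $x$. Here $n_0$ is as in Theorem 6.*

*Proof. Euclidean norm.* Let $k=d-1$, and let $\{y_i\}$ be a maximal subset of $[-\gamma,\gamma]^k$ with mutual distances at least $2s$. The balls of radius $2s$ around these points cover that cube. By (F5) and $k\ge d/2$,

$$
n\ge\Big(\frac{\gamma\sqrt k}{s\sqrt{2\pi e}}\Big)^k\ge\Big(\frac\Gamma{6s}\Big)^k.
$$

Set $x_i=(y_i,0)$. Let $G(y,v)=(y,v+\Delta)$ if $v\ge0$, and $(y,v-\Delta)$ otherwise. Then $\|G(y,v)-x_i\|^2\ge\|y-y_i\|^2+\Delta^2$. So $i\in C(G(y,v))$ forces $\|y-y_i\|<s$, which holds for at most one $i$.

*Max norm.* Take the points $(a_1,-a_1,a_2,-a_2,\dots)$, with a final zero if $d$ is odd. Each $a_l$ ranges over a grid in $[-\gamma,\gamma]$ with spacing $2\eta$ and at least $\gamma/\eta$ points.

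On each coordinate pair $(y,y')$, let $G$ add $(\Delta,\Delta)$ if $y+y'\ge0$, and subtract it otherwise. Suppose the result is at distance less than $\rho$ from $(a,-a)$. In the first case, $y-\eta<a<\eta-y'\le y+\eta$. In the second, $y-\eta<-y'-\eta<a<y+\eta$. Either way $|a-y|<\eta$, which allows at most one grid value. ∎

### B. Proofs of Theorem 1 and Proposition 2

**Theorem 1.** Let $q=\bar R^\bullet_\Delta(x)$, $t>0$ and $g=\ell_{x,u}$ with $u\in\mathcal U^\bullet_\Delta$. By convexity,

$$
\phi^*(tg+\beta)\le g\,\phi^*(t+\beta)+(1-g)\,\phi^*(\beta).
$$

Since $\phi^*$ is nondecreasing and $\mathbb E_{P_S}g\le q$, this gives $\Lambda(tg)\le\Lambda_q(t)$. Hence $tR_T(x)\le D^\bullet_\Delta+\Lambda_q(t)$. Divide by $t$ and take the infimum. ∎

**Proposition 2.** The Fenchel–Young inequality gives, for any distribution $Q'$ and bounded $g$,

$$
\mathbb E_{Q'}g\le D_\phi(Q'\|P_S)+\Lambda(g). \tag{3}
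$$

Realize $v$ as $u_\omega(w)$, where $\omega$ is independent of $w$ and $u_\omega\in\mathcal U^{\rm ms}_\Delta$. Apply (3) with $Q'=Q$ and $g=t\ell_{x,u_\omega}$, and average over $\omega$. This proves the first claim.

For the shared case, condition on $v$ and apply (3) with $Q'=Q_{w|v}$ and $g=t\ell(x+v,\cdot)$. Averaging gives

$$
tR_T(x)-\sup_{u\in\mathcal U^{\rm sh}_\Delta}\Lambda(t\ell_{x,u})\le\mathbb E_vD_\phi(Q_{w|v}\|P_S).
$$

Under independence the right side is $D_\phi(Q\|P_S)$. For KL it is $\mathrm{KL}(Q\|P_S)+I(w;v)$ by the chain rule. ∎

### C. Proof of Theorem 2

Let $E=\{x\in\mathcal X:\bar R^\bullet_\Delta(x)>q\}$, which we may assume nonempty. For each $x\in E$, choose $u_x\in\mathcal U^\bullet_\Delta$ with $\mathbb E_{P_S}\ell_{x,u_x}>q$. We will construct points $x_1,\dots,x_n\in E$ and a probability vector $\pi$, not depending on the sample, such that every $x\in E$ satisfies

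$$
\pi(J(x))\ge1/N^\bullet_\Delta,\qquad J(x)=\{i:\|x_i+u_{x_i}(w)-x\|<\rho\text{ for all }w\}. \tag{4}
$$

*Model-specific case.* Take a maximal subset of $E$ with mutual distances at least $\eta$, and let $\pi$ be uniform on it. It has at most $\alpha(\eta,0)$ points. Each $x\in E$ is at distance less than $\eta$ from some $x_i$, and then $i\in J(x)$.

*Shared case.* Write $\alpha=\alpha(\rho,\Delta)$. There is $\kappa\in(0,\eta)$ with $\alpha(\rho-\kappa,\Delta)=\alpha$. Otherwise there would be systems of $\alpha+1$ pairs for arbitrarily small $\kappa$. By compactness they would have a limit satisfying Definition 2 at radius $\rho$, which is impossible.

Take a finite $\kappa$-net $x_1,\dots,x_n$ of $E$ contained in $E$. Put $z_i=x_i+u_{x_i}$ and $A_{ij}=\mathbf 1\{\|z_i-x_j\|<\rho-\kappa\}$. The diagonal entries equal one. An independent set in the graph of Lemma 1 satisfies Definition 2 at radius $\rho-\kappa$, so it has size at most $\alpha$.

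Let $\pi$ be given by Lemma 1. For $x\in E$, choose $j$ with $\|x-x_j\|\le\kappa$. Then $A_{ij}=1$ implies $i\in J(x)$, and (4) follows.

*Conclusion in both cases.* Define

$$
Z=\sum_i\pi_i\,\mathbf 1\Big\{\frac1K\sum_k\ell_{x_i,u_{x_i}}(w_k)\le a\Big\}.
$$

By (F1), $\mathbb EZ\le e^{-K\mathrm{kl}(a\|q)}$. For $i\in J(x)$, the $i$-th average is at most $\hat S^\bullet(x)$. So if some $x\in E$ has $\hat S^\bullet(x)\le a$, then $Z\ge1/N^\bullet_\Delta$ by (4). Markov's inequality bounds the probability of this last event as required. ∎

### D. Proof of Theorem 3

*Euclidean lower bound.* In Lemma 3 we have $C(G(x_i))=\{i\}$. The pairs $(x_i,G(x_i))$ therefore satisfy Definition 2.

*Euclidean upper bounds.* Take $n$ pairs satisfying Definition 2. For $i\ne j$,

$$
2\langle x_i-x_j,z_i-z_j\rangle=\|z_i-x_j\|^2+\|z_j-x_i\|^2-\|z_i-x_i\|^2-\|z_j-x_j\|^2\ge2s^2.
$$

As in Minty's parametrization of monotone sets [20], pass to the midpoints $y_i=(x_i+z_i)/2$. Since $\|(v+v')/2\|^2\ge\langle v,v'\rangle$, we get $\|y_i-y_j\|\ge s$. Each $y_i$ is within $\Delta/2$ of $\mathcal X$. We count the midpoints in two ways.

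First, following [18], let $R=\Gamma+\Delta/2$ and lift $y_i$ to $(y_i,\sqrt{R^2-\|y_i\|^2})$ on the sphere of radius $R$ in $\mathbb R^{d+1}$. Distances do not decrease. Take $\theta\in(0,\pi/2)$ with $\sin\theta<1/b_1$. A cap of angular radius $\theta$ lies in a ball of radius $R\sin\theta<s/\sqrt2$. By (F4), it contains at most $d+2$ lifted points.

Projecting the cap onto its base shows that its share of the sphere is at least

$$
\frac{V_d\sin^d\theta}{(d+1)V_{d+1}}\ge\frac{\sin^d\theta}{2(d+1)},
$$

where we used $V_{d+1}\le2V_d$. Averaging over caps and letting $\sin\theta\uparrow1/b_1$ gives $n\le2(d+1)(d+2)b_1^d$.

Second, let $\beta=\Delta/2+s/\sqrt2$. The open balls of radius $s/\sqrt2$ around the $y_i$ lie within distance $\beta$ of $\mathcal X$. By (F4), they cover no point more than $d+1$ times. For any $\sigma>0$, it follows that

$$
\frac{nV_d(s/\sqrt2)^d}{d+1}\le\int_{\mathbb R^d}e^{(\beta^2-\operatorname{dist}(y,\mathcal X)^2)/(2\sigma^2)}\,dy=e^{\beta^2/(2\sigma^2)}(2\gamma+\sigma\sqrt{2\pi})^d.
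$$

Choose $\sigma=2\beta/\sqrt d$ and apply (F5):

$$
n\le2\sqrt d\,(d+1)\left(\frac{2e^{1/8}(\Gamma+\sqrt{2\pi}\,\beta)}{s\sqrt{\pi e}}\right)^d.
$$

The base is at most $(0.776\,\Gamma+0.973\,\Delta)/s+1.375\le b_2$.

*Max norm.* Cover each coordinate range by $m$ half-open intervals of length $\eta$. This gives $\alpha(\rho,\Delta)\le\alpha(\eta,0)\le m^d$.

Conversely, take a grid of $m^d$ points in $\mathcal X$ with spacing $\eta$. Their coordinate sums take at most $dm$ values, so at least $m^{d-1}/d$ points have the same sum. For any two distinct such points $x_i,x_j$, some coordinate of $x_i-x_j$ is at least $\eta$. Hence $z_i=x_i+\Delta\mathbf 1$ satisfies $\|z_i-x_j\|_\infty\ge\rho$. ∎

### E. Proofs of Theorem 4 and Corollary 1

**Theorem 4.** For $j=0,\dots,K-1$, define the deterministic numbers

$$
q_{j,\Delta}=\mathrm{kl}^{-1}\Big(\frac jK,\frac1K\log\frac{KN^\bullet_\Delta}\delta\Big),\qquad B_j=\inf_{0\le\Delta<\rho}\Psi(q_{j,\Delta},D^\bullet_\Delta).
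$$

For each $j$, choose a sequence $(\Delta_l)$ along which the values converge to $B_j$. Let $F_{j,l}$ be the exceptional event of Theorem 2 for $\Delta=\Delta_l$, $a=j/K$ and $q=q_{j,\Delta_l}$. Its probability is at most $\delta/K$. By Fatou's lemma, the same holds for $F_j=\liminf_lF_{j,l}$.

A sample outside $F_j$ avoids infinitely many $F_{j,l}$. By Theorem 1, every $x\in\mathcal X_r$ with $\hat S^\bullet(x)\le j/K$ then satisfies $R_T(x)\le B_j$. Take a union bound over $j$. In the remaining case $\lceil K\hat S^\bullet(x)\rceil=K$, the right side of (2) equals one. ∎

**Corollary 1.** The same union bound at $\Delta=0$, followed by Pinsker's inequality, gives

$$
R_S(x)\le\hat S^{\rm sh}(x)+\frac1K+\sqrt{\frac{\log(KN^{\rm sh}_0/\delta)}{2K}}.
$$

Let $\tau=\Gamma/\rho$. Theorem 3 gives $N^{\rm sh}_0\le(2+3d)^2\min\{b_1,b_2\}^d$, and the following estimates hold.

- For $\tau\le1$, $b_1^2=\max\{1,2\tau^2\}\le1+\tau^2$.
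- For $\tau\ge6$, $b_2^2=(0.78\tau+1.38)^2\le1+\tau^2$.
- For every $\tau$, $b_1^2\le(1+\tau^2)^{4/3}$, because $\min_{y>0}(1+y)^4/y^3=256/27>8$.

The square root is therefore at most $\lambda\varepsilon_{\rm PAC}(\Gamma)$. Finally, admissibility gives $c_1R_T(x)\le D^{\rm sh}_0+c_1(1+c_2)R_S(x)$, and $c_2R_S(x)\le c_2r$. ∎

### F. Proofs of Theorems 5 and 6

**Theorem 5.** Take $n=\alpha(\rho,\Delta)$ pairs as in Definition 2. Let $G(x_i)=z_i$, and let $G$ be the identity elsewhere. Apply Lemma 2 with

$$
q_i=q=\mathrm{kl}^{-1}\Big(\frac jK,\frac1K\log\frac n{K+1}\Big),\qquad p_i=\Psi(q,D).
$$

Since $C(z_i)=\{i\}$, we have $R_T(x_i)=\Psi(q,D)$. On the open $\rho$-ball around $x_i$, each surrogate's loss is at most its bit $\xi_i$, with equality at $z_i$. So for either flat risk, the variables $K\hat S^\bullet(x_i)$ are independent and distributed as $\mathrm{Bin}(K,q)$.

By (F2), each equals $j$ with probability at least $1/n$. At least one equals $j$ with probability at least $1-1/e>1/2$. This event meets the event on which $B$ is valid, so $B(j/K)\ge\Psi(q,D)$. ∎

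**Theorem 6.** *Upper bound.* A flat AE exists, so almost surely the minimum of $\hat S^\bullet$ is zero. If $K>\log(3N^\bullet_\Delta)/h$, then $N^\bullet_\Delta(1-q)^K\le1/3$ for some $q\in(0,q_*)$. Apply Theorem 2 with $a=0$, and then Theorem 1. With probability at least $2/3$, every minimizer has $R_T\le\Psi(q,D)\le\varepsilon$.

*Lower bound.* Suppose $1\le K<\log(n_0/2)/h$. Take the $n\ge n_0$ points and the map $G$ from Lemma 3. Define $q$ by $(1-q)^K=2/n$. Then $q>q_*$, so $p=\Psi(q,D)>\varepsilon$.

Draw a hidden index $i^*$ uniformly. Set $q_{i^*}=p_{i^*}=0$, and set $(q_i,p_i)=(q,p)$ for the other indices. Lemma 2 applies, and $x_{i^*}$ is a flat AE. An output $\hat x$ has $R_T(\hat x)\ge p$ unless $C(G(\hat x))=\{i^*\}$. A successful attack must therefore identify $i^*$.

Say that $i$ *survives* if $\xi_i=0$ in all $K$ sampled models. The likelihood of the sample is the same under every surviving index and is zero under the others. The posterior of $i^*$ is thus uniform on the survivors, whose number is distributed as $1+\mathrm{Bin}(n-1,2/n)$. The success probability is at most

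$$
\mathbb E\,\frac1{1+\mathrm{Bin}(n-1,2/n)}=\frac{1-(1-2/n)^n}{2}\le\frac12.
$$

For some value of $i^*$, the attack therefore fails with probability at least $1/2$.

*The endpoint.* Since $D^\bullet_\rho\le D^\bullet_\Delta$, the class of problems at $\Delta=\rho$ contains the classes for all $\Delta<\rho$. As $\Delta\uparrow\rho$, we have $n_0\to\infty$. ∎

### G. Proof of Proposition 1 and Verification of Example 1

**Proposition 1.** Let $\rho=\Gamma/3$ and $K=\lfloor d/8\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube's vertices. Greedy selection gives $n\ge e^{d/8}$ vertices that differ pairwise in at least $d/4$ coordinates. Their Euclidean distances are at least $\Gamma$.

Let a model assign independent fair 0–1 losses to the Voronoi cells of these vertices, and let $P_T=P_S$. Both risks are identically $1/2$, and the discrepancy is zero. The closed $\rho$-ball around each selected vertex lies inside its cell. With probability at least $1-\exp(-n2^{-K})\to1$, some selected vertex has zero flat risk.

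Take KL, $r=1/2$, $c_2=1/2$ and a small $c_1$, which is admissible. The numerator of $\varepsilon_{\rm PAC}(\gamma)^2$ is $O(\log d)$. So (1) would give $1/2\le1/4+o(1)$. ∎

**Example 1.** The target with index $j$ is the surrogate with index $j$ displaced by $v=-\Delta e_j$. Proposition 2 with $Q=P_S$ gives $D^{\rm ms}_\Delta=0$ and $D^{\rm sh}_\Delta\le\log d$.

At $x^\circ=(b_0+3\Delta/4)\mathbf 1$, we have $R_S=0$ and $R_T=1$. Hence $D_\phi^{\mathcal X_r}\ge\sup_{t>0}t=\infty$. A shared displacement of norm at most $\Delta$ moves at most one coordinate of $x^\circ$ below $b_0$, because $2(3/4)^2>1$. Therefore

$$
D^{\rm sh}_\Delta\ge\sup_{t\ge0}\Big\{t-\log\Big(1-\frac1d+\frac{e^t}d\Big)\Big\}=\log d.\qquad\blacksquare
$$
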